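# Stochastic Frank–Wolfe: When Variance Reduction Helps, and a Zoo of Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank–Wolfe method does not depend on a choice of norm, yet its variance-reduced versions are mostly analyzed in the Euclidean one. We study finite sums of $n$ functions whose smoothness is measured in the norm of the feasible set itself. We show that the Rademacher averages of the dual norm govern the number of component gradients needed. The upper bound holds on every convex body and is attained by one adaptive method that accesses the set only through linear minimization. For non-convex problems we prove a lower bound for all randomized algorithms. It matches the upper bound, up to logarithmic factors in the accuracy, on every symmetric convex body once $n$ is large, and on $\ell_q$ and Schatten balls for essentially all $n$. In high dimension and at high accuracy, the optimal cost per iteration is $\sqrt n$ on $\ell_1$ and nuclear-norm balls, $n^{1-1/q}$ on $\ell_q$ balls with $q\ge2$, and $n$ on cubes and spectral-norm balls.

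## 1 INTRODUCTION

We consider the problem
$$\min_{x\in\mathcal X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where $\mathcal X\subset\mathbb R^d$ is compact and convex with non-empty interior. Stochastic Frank–Wolfe passes a gradient estimate $g^k$ to a linear minimization oracle (LMO):
$$s^k\in\arg\min_{s\in\mathcal X}\langle g^k,s\rangle,\qquad x^{k+1}=(1-\eta)x^k+\eta s^k.\tag{1}$$

Nazykov et al. (2024) analyzed many estimators $g^k$ under one assumption. The best finite-sum methods in their collection need about $\sqrt n$ component gradients per iteration, against $n$ for the deterministic method. Their analysis uses Euclidean smoothness constants and the Euclidean diameter.

The guarantees of the deterministic method are affine invariant (Jaggi, 2013; Lacoste-Julien, 2016), and the difference matters. For logistic regression on the $\ell_1$ ball, the test problem of Nazykov et al., the Euclidean constants can exceed the invariant ones by a factor of order $d$. This can cancel the whole saving of $\sqrt n$. So we ask:

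> *1. On which feasible sets does variance reduction improve the affine-invariant complexity of Frank–Wolfe, and by how much?*
>
> *2. Can one projection-free method obtain the best possible improvement on all of them?*

### 1.1 Our contribution

- **One parameter and one method.** A sequence $R_m(\mathcal X)$ replaces $\sqrt n$. Our method achieves this cost on every convex body without knowing the sequence (Theorems 2.2 and 2.3).
- **A lower bound for each set.** The hard instance is built on the given body, rather than on a worst-case body (Theorem 2.5 and Corollary 2.6). It applies to all randomized algorithms, projection-free or not.
- **Convex and non-convex cases.** For large $n$, smooth convex minimization costs as much as estimating one gradient. Non-convex minimization costs $\Delta/\varepsilon$ times as much.
- **Special sets.** We determine the complexity on all $\ell_q$ and Schatten balls. For an arbitrary symmetric body, at high accuracy, a saving polynomial in $n$ is possible exactly when $n/R_n$ is polynomially large (Section 3).

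The lower bounds assume that $\mathcal X$ is symmetric. For a general body with $n<d^3$ at high accuracy, we determine the saving only up to a fixed power. In the convex case we prove tightness only for large $n$.

### 1.2 Technical preliminaries

**Notations.** Let $\|\cdot\|$ be the norm with unit ball $(\mathcal X-\mathcal X)/2$. This ball is $\mathcal X$ when $\mathcal X$ is *symmetric*, meaning $\mathcal X=-\mathcal X$. The dual norm
$$\|g\|_*=\tfrac12\Big(\max_{x\in\mathcal X}\langle g,x\rangle-\min_{x\in\mathcal X}\langle g,x\rangle\Big)$$
costs two LMO calls. Euclidean norms are written $|\cdot|$, and $\xi_1,\xi_2,\dots$ are independent uniform signs. Put $\mathbf{gap}(x)=\max_{s\in\mathcal X}\langle\nabla f(x),x-s\rangle$.

**Assumption 1.1.** For all $i$ and all $x,y\in\mathcal X$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|,\qquad \|\nabla f_i(x)\|_*\le L.$$

An oracle call at $(i,x)$, with $x\in\mathcal X$, returns $f_i(x)$ and $\nabla f_i(x)$. Let $Q(\varepsilon)$ be the least number of calls with which a randomized algorithm guarantees $\mathbb E\,\mathbf{gap}(\hat x)\le\varepsilon$ whenever Assumption 1.1 holds and $f(x^0)-f^*\le\Delta$. Define $Q_{\rm cvx}(\varepsilon)$ in the same way for convex $f$ and the goal $\mathbb Ef(\hat x)-f^*\le\varepsilon$, without the bound $\Delta$. On symmetric sets, $x^0=0$.

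Throughout, $0<\varepsilon\le\Delta\le L$ and $\Lambda=C_0\ln(3nL/\varepsilon)$. The letter $C$ denotes absolute constants, and $C_0$ is an absolute constant that is sufficiently large compared with them.

## 2 MAIN THEOREMS

### 2.1 Unified complexity parameter

**Definition 2.1.** Put
$$R_m=\max_{\|g_1\|_*,\dots,\|g_m\|_*\le1}\mathbb E\Big\|\sum_{j=1}^m\xi_jg_j\Big\|_*,$$
$$N(\varepsilon)=\max\Big\{m\le n:\ \frac{R_m}{m}\ge\frac\varepsilon L\Big\},\qquad V(\varepsilon)=\frac{L\Delta}{\varepsilon^2}R_{N(\varepsilon)}.$$

Roughly, $N(\varepsilon)$ is the batch size needed to estimate one gradient to accuracy $\varepsilon$.

The lower bound uses one more number. Let $\beta$ be the least Lipschitz constant of $\nabla\Psi$, from $\|\cdot\|$ to $\|\cdot\|_*$, over convex $\Psi$ with $\|y\|^2\le\Psi(y)\le8\|y\|^2$. For another normed space $Y$ we write $R_m(Y)$ and $\beta(Y)$.

### 2.2 Convergence results

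**Dyadic FW.** Choose an integer $J$ with $\eta:=2^{-J}\in(\frac{\varepsilon}{16L},\frac{\varepsilon}{8L}]$, and put $\tau=\frac{\varepsilon}{16(J+1)}$. At iteration $k$, let $j\le J$ be maximal with $2^j\mid k$, and let $b=2^{j+1}\eta L$. Run (1) with
$$g^k=\begin{cases}\mathrm{Mean}\big((\nabla f_i(x^k))_i,\ b\big),&j=J,\\[2pt] g^{k-2^j}+\mathrm{Mean}\big((\nabla f_i(x^k)-\nabla f_i(x^{k-2^j}))_i,\ b\big),&j<J.\end{cases}$$

The routine $\mathrm{Mean}((y_i)_i,b)$ starts from $m=\lceil128\Lambda b^2/\tau^2\rceil$ and repeats three steps.

1. If $m\ge n$, return the exact mean.
2. Draw fresh independent uniform indices $i_1,\dots,i_m$ and signs $\xi_1,\dots,\xi_m$.
3. If $\|\frac1m\sum_l\xi_ly_{i_l}\|_*\le\tau/4$, return $\frac1m\sum_ly_{i_l}$. Otherwise double $m$.

Each iteration makes $O(\Lambda)$ LMO calls.

**Theorem 2.2 (convex case).** Let Assumption 1.1 hold and let $f$ be convex. After $K=O(\Lambda L/\varepsilon)$ iterations, $\mathbb Ef(x^K)-f^*\le\varepsilon$. The number of oracle calls is
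$$O\big(\Lambda^4R_{N(\varepsilon/\Lambda)}\,L/\varepsilon\big).$$

**Theorem 2.3 (non-convex case).** Let Assumption 1.1 hold. After $K=O(L\Delta/\varepsilon^2)$ iterations, a uniformly chosen iterate $\hat x\in\{x^0,\dots,x^{K-1}\}$ has $\mathbb E\,\mathbf{gap}(\hat x)\le\varepsilon$. The number of oracle calls is
$$O\big(\Lambda^3R_{N(\varepsilon/\Lambda)}\,L\Delta/\varepsilon^2\big).$$

Both call counts hold outside an event of probability at most $\varepsilon/(8L)$. The error bounds remain valid if the method is stopped when its count is exceeded.

### 2.3 Lower bounds

**Theorem 2.4 (convex case).** If $\mathcal X$ is symmetric and $\varepsilon\le L/4$, then $Q_{\rm cvx}(\varepsilon)\ge N(4\varepsilon)/16$.

If $N(\varepsilon/\Lambda)<n$, Theorem 2.2 gives the matching bound $O(\Lambda^3N(\varepsilon/\Lambda))$, by Lemma B.1(iv). The next theorem is the main result.

**Theorem 2.5 (non-convex case).** There is an absolute constant $c\ge5$ with the following property. Let $\mathcal X$ be any symmetric convex body, and suppose
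$$\min\{n,\ d,\ \Delta/\varepsilon\}\ge\Lambda^{3c}.\tag{2}$$
Then for every integer $N\in[\Lambda^5,n]$ with $R_N/N\ge\Lambda^c\varepsilon/L$,
$$Q(\varepsilon)\ \ge\ \Lambda^{-c}\,\frac{L\Delta}{\varepsilon^2}\,\max\Big\{\frac{N\varepsilon}{L},\ \sqrt N,\ \min\Big(R_N,\frac N\beta\Big)\Big\}.\tag{3}$$

**Corollary 2.6.** Let $\mathcal X$ be any symmetric convex body and assume (2). If $n\ge d^3$, or if $R_n/n<\Lambda^{2c}\varepsilon/L$, then
$$V(\Lambda^{2c}\varepsilon)\ \le\ Q(\varepsilon)\ \le\ V(\varepsilon/\Lambda^2).$$
For all other $n$, the same holds with the left side divided by $\min\{\beta,\,2R_n/\sqrt n\}$.

**Proof.** The upper bound is Theorem 2.3. For the lower bound take $N=N(\Lambda^{2c}\varepsilon)$, which is at least $\Lambda^5$ by (2) and Lemma B.1(ii). If $N<n$, then $R_N\le2N\Lambda^{2c}\varepsilon/L$, so the first term of (3) suffices. If $N=n\ge d^3$, Lemma B.1(iii) gives $N/\beta\ge\sqrt{Nd}/4\ge R_N/4$, so the third term suffices. In the remaining case $N=n$, and we use the second and third terms with $R_n\le n$. ∎

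## 3 A VARIETY OF SPECIAL SETS

In this section we assume (2). The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$, and in Section 3.1 also powers of $\log d$.

### 3.1 Classical sets

Let $r$ be the length of the vectors, or the side of the square matrices, and let $\bar\varepsilon=\varepsilon/L$.

**Corollary 3.1.** For fixed $q$, we have $Q(\varepsilon)=\tilde\Theta(S\,L\Delta/\varepsilon^2)$ with $S$ as follows. Dyadic FW attains each bound.

| Feasible set | $S$ |
|---|---|
| $\ell_q$ or Schatten-$q$ ball, $1\le q\le2$ | $\min\{\sqrt n,\ 1/\bar\varepsilon\}$ |
| $\ell_q$ or Schatten-$q$ ball, $2<q<\infty$ | $\min\{n^{1-1/q},\ \bar\varepsilon^{\,1-q},\ r^{1/2-1/q}\sqrt n,\ r^{1-2/q}/\bar\varepsilon\}$ |
| Cube or spectral-norm ball | $\min\{n,\ \sqrt{rn},\ r/\bar\varepsilon\}$ |

**Proof.** A space has *type* $p$ with constant $T_p$ if $\mathbb E\|\sum\xi_jg_j\|\le T_p(\sum\|g_j\|^p)^{1/p}$ for all finite families. The $\ell_p$ and Schatten-$p$ norms have type $p$ with an absolute constant for $p\le2$. For $p\ge2$ they have type 2 with constant $O(\sqrt{\min(p,\log r)})$ (Tomczak-Jaegermann, 1974).

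So $R_m=\tilde\Theta(\sqrt m)$ for $q\le2$. For $q\ge2$ we get $R_m=\Theta(\sqrt m\min(m,r)^{1/2-1/q})$. The upper estimate follows from type and from comparison with the Euclidean norm. The lower estimate follows from the basis vectors and Lemma B.1(ii).

For $2\le q<\infty$, the squared norm has a $2(q-1)$-Lipschitz gradient (Ball, Carlen and Lieb, 1994). Replacing $q$ by $\min(q,\ln r)$ shows that $\beta=O(\log r)$ for all $q\in[2,\infty]$. Now apply Corollary 2.6. ∎

Thus deterministic Frank–Wolfe is optimal up to logarithms on cubes and spectral-norm balls whenever $n\le r$.

### 3.2 Arbitrary sets

**Corollary 3.2.** Let $\mathcal X$ be any symmetric convex body, let $\varepsilon\le\Delta/n^2$, and put $s=n/R_n$. Then
$$\tilde\Omega\Big(\frac{nL\Delta}{s^5\varepsilon^2}\Big)\le Q(\varepsilon)\le\tilde O\Big(\frac{nL\Delta}{s\,\varepsilon^2}\Big).$$

**Corollary 3.3.** Let $\mathcal X$ be the unit ball of an infinite-dimensional reflexive Banach space. Let $p\in[1,2]$ be the supremum of the types of its dual. For $\varepsilon\le\Delta/n^2$,
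$$Q(\varepsilon)=\tilde\Theta\big(n^{1/p+o(1)}L\Delta/\varepsilon^2\big)\qquad(n\to\infty).$$
In particular, variance reduction saves a power of $n$ if and only if the dual has non-trivial type.

Both corollaries are proved in Section B.6.

# Supplementary Material

## A COMPARISON AND DETAILS

| Work | Geometry | Result |
|---|---|---|
| Lacoste-Julien (2016) | affine invariant | $O(n/\varepsilon^2)$ |
| Yurtsever et al. (2019); Beznosikov et al. (2023); Nazykov et al. (2024) | Euclidean | $O(n+\sqrt n/\varepsilon^2)$ |
| Fang et al. (2018); Zhou and Gu (2019) | Euclidean, average smoothness | $\Omega(\sqrt n/\varepsilon^2)$ |
| Arjevani et al. (2023) | Euclidean, average smoothness, online | $\Omega(\varepsilon^{-3})$ |
| This paper | affine invariant, each body | $R_{N(\varepsilon)}/\varepsilon^2$ |

Nandhan et al. (2026) extend the unified analysis to boosted steps. We recall, but have not checked, a 2026 preprint of Peng, Tang and Jia proving the Euclidean finite-sum lower bound under individual smoothness. We claim no novelty for the Euclidean ball.

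Nested gradient estimators are due to Zhou, Xu and Gu (2018). Asi et al. (2021) used a binary-tree estimator for Frank–Wolfe in $\ell_1$ geometry. Bassily et al. (2021) treated regular dual norms, which have type 2. The stopping test in Mean is a Rademacher penalty (Koltchinskii, 2001).

Srebro, Sridharan and Tewari (2011) related online convex learning to martingale type. Guzmán and Nemirovski (2015) proved that deterministic convex Frank–Wolfe is nearly optimal on cubes.

Our progress argument follows the zero-chain method of Carmon et al. (2020). Embedding a long path in a bounded domain without spurious stationary points goes back to Vavasis (1993); see also Babichenko and Rubinstein (2020). The new step is to guard each stage of such a path by a Rademacher sum in an arbitrary norm.

## B DETAILS AND PROOFS

We rescale so that $L=1$.

### B.1 Technical facts

We use three standard inequalities.

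- **Bounded differences.** Suppose that changing one of $m$ independent variables changes $S$ by at most $2b$. Then $\Pr[S-\mathbb ES\ge t]\le\exp(-t^2/(2mb^2))$, and likewise for $-S$.
- **Symmetrization.** For i.i.d. vectors $y_l$, $\mathbb E\|\sum(y_l-\mathbb Ey_l)\|_*\le2\mathbb E\|\sum\xi_ly_l\|_*$.
- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If $\kappa(0)=0$ and $U$ is bounded, then $\mathbb E\sup_{u\in U}|\sum\xi_i\kappa(u_i)|\le2\,\mathrm{Lip}(\kappa)\,\mathbb E\sup_{u\in U}|\sum\xi_iu_i|$.

**Lemma B.1.**

(i) $R_m$ is nondecreasing and $R_m/m$ is nonincreasing.

(ii) $R_m\le2\sqrt{m/N}\,R_N$ for $m\le N$. In particular, $R_N\ge\sqrt N/2$.

(iii) $R_m\le\sqrt{dm}$ and $2\le\beta\le4d$.

(iv) If $N=N(\varepsilon)<n$, then $R_N\le2N\varepsilon$.

**Proof.** (i) For the first claim, pad with zeros. For the second, write a sum of $m+1$ terms as $1/m$ times the sum of its $m+1$ subsums of $m$ terms.

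(ii) Repeat each of $m$ extremal vectors $k=\lfloor N/m\rfloor$ times. Jensen's inequality and Khintchine's bound $\mathbb E|\xi_1+\dots+\xi_k|\ge\sqrt{k/2}$ give $R_N\ge\sqrt{k/2}\,R_m$.

(iii) John's theorem gives a Euclidean norm with $\|y\|\le|y|\le\sqrt d\|y\|$, which implies the bound on $R_m$. The Moreau envelope $\Psi(y)=2\min_u(\|y-u\|^2+|u|^2)$ lies between $\|y\|^2$ and $2\|y\|^2$. It is $4$-smooth for $|\cdot|$, hence $4d$-smooth for $\|\cdot\|$. Finally, any admissible $\beta$-smooth $\Psi$ satisfies $\Psi(y)\le\beta\|y\|^2/2$.

(iv) We have $R_N\le R_{N+1}<(N+1)\varepsilon$. ∎

### B.2 Proof of Theorems 2.2 and 2.3

Since $\|x^{k+1}-x^k\|\le2\eta$, all inputs of Mean have dual norm at most $b$, and $\tau\le b\le2$. Consider one trial, conditionally on the past. Let $U$ be its test statistic and $U'$ the dual norm of the error of its sample mean. Each deviates from its expectation by more than $\tau/8$ with probability at most $2\exp(-\Lambda)$. There are at most $K(1+\log_2n)$ trials. So, outside an event of probability $\varepsilon/8$, no such deviation occurs. Assume this from now on.

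*Accuracy.* In an accepted trial, $U'\le2\mathbb EU+\tau/8\le2\cdot\frac{3\tau}8+\frac\tau8\le\tau$. Each $g^k$ is a telescoping sum of at most $J+1$ estimates. Hence $\|g^k-\nabla f(x^k)\|_*\le\varepsilon/16$, and smoothness gives
$$f(x^{k+1})\le f(x^k)-\eta\,\mathbf{gap}(x^k)+\tfrac{\eta\varepsilon}8+2\eta^2\le f(x^k)-\eta\big(\mathbf{gap}(x^k)-\tfrac{3\varepsilon}8\big).$$

With $K=\lceil4\Delta/(\eta\varepsilon)\rceil$, the average gap is at most $5\varepsilon/8$. For convex $f$ we have $\mathbf{gap}\ge f-f^*$, so $K=\lceil\eta^{-1}\ln(8/\varepsilon)\rceil$ gives $f(x^K)-f^*\le5\varepsilon/8$. Both errors are always at most 2, so the exceptional event adds at most $\varepsilon/4$ to the expectation.

*Cost.* Let $N=N(\tau/16)\le N(\varepsilon/\Lambda)$. A rejected trial has $bR_m/m\ge\mathbb EU>\tau/8$. This gives first $m\le N$, and then $m\le8bR_N/\tau$.

By Lemma B.1(ii), $N\ge\min(n,b^2/\tau^2)$. So the first trial has size at most
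$$C\Lambda\min(n,b^2/\tau^2)\le C\Lambda(b/\tau)\sqrt N\le C\Lambda bR_N/\tau.$$
Sizes double, so a call of Mean costs $O(\Lambda bR_N/\tau)$. Since $K\ge2^J$, level $j$ is used at most $2K/2^j$ times. The total is $O(KJ\Lambda R_N\eta/\tau)=O(\Lambda^3KR_N)$. ∎

### B.3 A hidden mean, and the proof of Theorem 2.4

Let $Y$ be a finite-dimensional normed space, and let $g_1,\dots,g_N$ attain $R_N(Y)$. A *random tuple* is $h_i=\xi_ig_{\pi(i)}$, $i\le N$, where $\pi$ is an independent uniform permutation. Write $\bar h=\frac1N\sum_ih_i$.

**Lemma B.2.** Suppose an algorithm adaptively reads at most $B\le N$ entries of a random tuple and then names $y$ with $\|y\|\le1$. Then $N\,\mathbb E\langle\bar h,y\rangle\le R_B(Y)$, and
$$\Pr\big[N\langle\bar h,y\rangle\ge R_B(Y)+2t\big]\le2\exp(-t^2/(2N)).$$

**Proof.** The tuple is exchangeable and $\bar h$ is symmetric in its entries. So we may assume that the entries read are $h_1,\dots,h_B$. Then
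$$N\langle\bar h,y\rangle\le\Big\|\sum_{i\le B}h_i\Big\|_*+\sum_{i>B}\xi_i\langle g_{\pi(i)},y\rangle.$$
Given $\pi$, the first term has mean at most $R_B(Y)$. The signs in the second term are independent of $(\pi,y)$. Apply bounded differences to each term. ∎

To turn $N\le n$ functions into $n$ components, repeat each of them $\lfloor n/N\rfloor$ times and pad with zeros. This *replication* multiplies their average by a factor in $(1/2,1]$.

**Proof of Theorem 2.4.** Take $N=N(4\varepsilon)$ and replicate the linear functions $-\langle h_i,x\rangle$. After $B=\lfloor N/16\rfloor$ calls, Lemmas B.2 and B.1(ii) show that the expected error exceeds $(R_N-R_B)/(2N)\ge R_N/(4N)\ge\varepsilon$. ∎

### B.4 The hard non-convex instance

Let $Z$ be a Euclidean space of dimension $k_0=\lfloor\Lambda^2\rfloor$. A *chart of distortion* $A\ge1$ consists of a finite-dimensional normed space $Y$ and a linear map $T:\mathbb R^d\to Y\times Z$ such that
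$$\mathbb B\subseteq T(\mathcal X)\subseteq A\mathbb B,\qquad\text{where }\mathbb B=\{(y,z):\|y\|\le1,\ |z|\le1\}.$$
Given a chart and $N\le n$, put
$$R=R_N(Y),\qquad\gamma=R/N,\qquad\lambda=A^2\Lambda^3\varepsilon.$$

**Proposition B.3.** Let $0<w\le1/\Lambda$, $W=\theta w$ and $\delta=\lambda W$. Assume
$$\delta\le\gamma w^2,\qquad R\ge\theta\Lambda\sqrt N,\qquad\Lambda^2\delta\le\Delta,$$
and one of the following:

- **(a)** $W=3A$;
- **(b)** $\theta=\Lambda$ and $\beta(Y)\delta\le w^2$.

Then $Q(\varepsilon)\ge N\Delta/(\Lambda^2\theta^2\delta)$.

The variable $z$ will have to visit about $\Delta/(\Lambda\delta)$ hidden points in order. About half of these points become visible only after $y$ correlates with a fresh hidden mean. A long vector $y$ could amplify a weak correlation. In case (a) the feasible set prevents this, and in case (b) a smooth cutoff does.

#### Construction

In both cases $\theta\ge\Lambda$ and $\varepsilon^2\le\lambda^2\le\delta\le w^2$. In this section, let $J$ be maximal with $2^J\delta\le\Delta/\Lambda$. Then $J\ge1$ and $2^J\le\varepsilon^{-2}$.

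*The tree.* Let $\mathcal T_0$ be a single leaf. The tree $\mathcal T_j$ has two internal nodes of *level* $j$. The first is the root. Its left subtree is a copy of $\mathcal T_{j-1}$, and its right child is the second. The second has another copy of $\mathcal T_{j-1}$ on its left and a leaf on its right. These two nodes get the *slots* $(j,1)$ and $(j,2)$. Slots are distinct along any path from the root.

Number the internal nodes of $\mathcal T_J$ as $1,\dots,\bar t$ from left to right (in-order). *Leaf $t$* is the leaf just before node $t$. It is the rightmost leaf of the left subtree of node $t$. For $t\ge2$, it lies in the right subtree of node $t-1$. If its parent has level $j$, then node $t$ has level $j$ or $j+1$. The $2^J$ nodes of level 1 are called *guarded*.

*The variables.* For a slot $\sigma$ of level $j$, put
$$W_\sigma=W_j:=w+\sqrt{2^j\delta},\qquad E_\sigma=2^{j/2}\delta,$$
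and reserve a block $z_\sigma$ of $\lceil\Lambda\rceil$ coordinates of $Z$. There is room for all $2J$ blocks.

For a node $t$ with slot $\sigma$, put $E_t=E_\sigma$. Draw a uniform unit vector $v_t$ and set $\rho_t=|z_\sigma/W_\sigma-v_t|$. For guarded $t$, also draw a random tuple $(h_{t,i})_i$ and set $a_t=\langle\bar h_t,y\rangle/(\gamma w)$. All draws are independent.

*The profiles.* Fix smooth, nonnegative, nonincreasing functions on $[0,\infty)$ that are constant near $0$ and satisfy:

- $\phi_0=1$ on $[0,\frac18]$, and $\phi_0=0$ on $[\frac14,\infty)$;
- $\phi_1'\le-1$ on $[\frac1{16},\frac13]$, and $\phi_1=0$ on $[\frac12,\infty)$;
- $\phi_2'\le-1$ on $[\frac1{16},3]$, and $\phi_2=0$ on $[4,\infty)$;
- $\phi_3=1$ on $[0,0.9]$, and $\phi_3=0$ on $[1,\infty)$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\mathrm{cl}$ be smooth and odd, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$.

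In case (a), put $\Psi=0$ and $\chi=1$. In case (b), let $\Psi$ attain $\beta(Y)$ and put $\chi(y)=\phi_3(\Psi(y)/W^2)$. Then $\chi=1$ near $\{\|y\|\le W/3\}$ and $\chi=0$ for $\|y\|\ge W$. In case (b), convexity also gives
$$\langle\nabla\Psi(y),y\rangle\ge\|y\|^2,\qquad\|\nabla\Psi(y)\|_*\le32\|y\|.\tag{4}$$

*The functions.* Fix $i\le N$. We attach a function to every vertex. The last leaf gets $0$. Leaf $t$ gets $-E_t\phi_2(\rho_t)$ if $t$ is unguarded. If $t$ is guarded, it gets
$$-\frac\delta\gamma\,\mathrm{cl}\Big(\frac{\langle h_{t,i},y\rangle}W\Big)-\chi(y)\,\psi(a_t)\,E_t\phi_2(\rho_t).\tag{5}$$
If the children of node $t$ carry $G_{\rm left}$ and $G_{\rm right}$, then node $t$ gets
$$\big(1-\phi_0(\rho_t)\big)G_{\rm left}+\phi_0(\rho_t)\big(G_{\rm right}-H_t\big)-E_t\phi_1(\rho_t).\tag{6}$$
Here $H_t=C_2\sum_{t'}E_{t'}$, where $t'$ runs over $t$ and the nodes of its left subtree. Finally,
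$$F_i=G_{\rm root}+\frac{C_1\lambda}{W}\Psi(y)+\sum_\sigma E_\sigma\Big(\frac{|z_\sigma|}{W_\sigma}-1\Big)_+^2,\qquad F=\frac1N\sum_iF_i.$$
The absolute constants $C_1$ and $C_2$ are fixed in Lemma B.6. Only the first term of (5) depends on $i$, so (6) also holds for the averages over $i$.

Unroll (6). The function of a subtree is then a convex combination, over its leaves and with weights depending only on $z$, of
$$(\text{function of the leaf})\ -\sum_{t\text{ on the path}}E_t\phi_1(\rho_t)\ -\sum_{t\text{ where the path turns right}}H_t.\tag{7}$$
Suppose the root of the subtree has level $j$. The first sum is geometric, so it is at most $C2^{j/2}\delta$. The $H_t$ in the second sum involve disjoint sets of nodes. So that sum is at most $C_2$ times the total of $E_t$ over the subtree, and this total is at most $C2^j\delta$.

#### Regularity

**Lemma B.4.** With probability at least $0.9$, every guarded $t$ satisfies $\gamma/2\le\|\bar h_t\|_*\le2\gamma$ and
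$$\Big|\frac1N\sum_i\kappa\Big(\frac{\langle h_{t,i},y\rangle}W\Big)\Big|\le C\gamma\max\Big(1,\frac{\|y\|}W\Big)\quad\text{for all }y,\tag{8}$$
both for $\kappa(u)=\mathrm{cl}(u)$ and for $\kappa(u)=u\,\mathrm{cl}'(u)$.

**Proof.** We have $\mathbb E\|\bar h_t\|_*=\gamma$ and $R^2/N\ge\Lambda^2$. So bounded differences gives the first claim for a fixed $t$, with failure probability at most $\exp(-\Lambda)$.

Both choices of $\kappa$ are odd, bounded and Lipschitz. By contraction, the supremum of the left side of (8) over $\|y\|\le sW$ has mean at most $Cs\gamma$. It exceeds its mean by $C\gamma$ with probability at most $\exp(-\Lambda)$. Take a union bound over $t$ and over powers of two $1\le s\le2/\gamma$. For $\|y\|\ge W/\gamma$, (8) holds because $\kappa$ is bounded. ∎

Call this the *good event*.

**Lemma B.5.** On the good event, the functions $F_i\circ T$ satisfy Assumption 1.1 with constant $L_0=CA^2\Lambda^2$. Moreover, $F(0)-\min_{T(\mathcal X)}F\le\Delta$.

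**Proof.** Second derivatives are understood almost everywhere, and we use the norm with unit ball $\mathbb B$.

The function (5) has value $O(w^2)$, gradient $O(w)$ and Hessian $O(1)$. This follows from $\delta/\gamma\le w^2$, from the fact that $a_t$ is $(2/w)$-Lipschitz, and in case (b) from (4) and $\beta(Y)\delta\le w^2$. Any other leaf whose parent has level $j$ has value $O(W_j^2)$, gradient $O(W_j)$ and Hessian $O(1)$.

By (7), a node of level $j$ has value $O(W_j^2)$. Its weight $\phi_0(\rho_t)$ has gradient $O(1/W_j)$ and Hessian $O(1/W_j^2)$. Differentiate (6). The gradient is a convex combination of the children's gradients plus $O(W_j)$, so it is $O(JW_j)$. The Hessian is a convex combination of the children's Hessians plus $O(J)$, so it is $O(J^2)$.

The other terms of $F_i$ are $O(1)$-smooth and have zero gradient at $0$. Composing with $T$ proves the first claim.

Finally, $F(0)\le C\delta$. On $T(\mathcal X)$, (7) and (8) give $F\ge-C2^J\delta$. Here we use $\|y\|\le W$ in case (a), and $\lambda\Psi(y)/W\ge\delta\|y\|^2/W^2$ in case (b). The difference is at most $C\Delta/\Lambda\le\Delta$. ∎

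#### Stationary points

**Lemma B.6.** On the good event, let $x\in\mathcal X$ have gap at most $\varepsilon_0:=\lambda/1000$ for $F\circ T$. Then $\rho_{\bar t}<1/16$ at the point $(y,z)=Tx$.

**Proof.** *Step 1: consequences of a small gap.* If $|z_\sigma|>5W_\sigma$, then locally only the last sum in $F$ depends on $z_\sigma$, so $\langle\nabla_{z_\sigma}F,z_\sigma\rangle\ge0$. Also
$$\sum_\sigma W_\sigma^2\le4Jw^2+8\cdot2^J\delta\le1/100.$$
Cauchy–Schwarz therefore gives $\langle\nabla_zF,z\rangle\ge-|\nabla_zF|/2$. Since $T(\mathcal X)\supseteq\mathbb B$, we obtain
$$\langle\nabla_yF,y\rangle+\|\nabla_yF\|_*+\tfrac12|\nabla_zF|\le\varepsilon_0.\tag{9}$$

Next use (7), (8), the boundedness of $a\psi'(a)$, and $\langle\nabla\chi,y\rangle\le0$. They give
$$\langle\nabla_yF,y\rangle\ge\frac{C_1\lambda}W\langle\nabla\Psi,y\rangle-C\lambda\max(W,\|y\|),\tag{10}$$
with $C$ independent of $C_1$ and $C_2$.

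We claim that $\|y\|\le W/3$. In case (a) this is automatic. In case (b), suppose otherwise. For $C_1$ large, (4) and (10) give $\langle\nabla_yF,y\rangle\ge\lambda\|y\|$. Then $\|\nabla_yF\|_*\ge\lambda$, which contradicts (9).

Now (9) and (10) give $|\nabla_zF|\le2\varepsilon_0+C\delta<\delta/(4w)$. Since $W_j\le2^{j/2+1}w$, it follows that
$$W_\sigma|\nabla_{z_\sigma}F|<E_\sigma/2\quad\text{for every slot }\sigma.\tag{11}$$

*Step 2: the right branch lies lower.* At our point, every averaged leaf function is at most $C\delta$, and that of leaf $t$ is at least $-CE_t$. By (7), the averaged functions of the children of node $t$ satisfy
$$G_{\rm right}\le C\delta,\qquad G_{\rm left}\ge-(H_t-C_2E_t)-CE_t,$$
with $C$ independent of $C_2$. Fix $C_2$ so large that
$$G_{\rm right}-H_t\le G_{\rm left}.\tag{12}$$

Call a vertex *active* if every proper ancestor $t$ selects it in a neighbourhood of our point. This means $\phi_0(\rho_t)\equiv0$ if the vertex is in the left subtree of $t$, and $\phi_0(\rho_t)\equiv1$ if it is in the right subtree.

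*Step 3: if $t$ is guarded and leaf $t$ is active, then $a_t>2$.* Since $\|y\|\le W/3$, near our point $\mathrm{cl}$ acts as the identity and $\chi=1$. Hence
$$\nabla_yF=-\mu\frac{\bar h_t}\gamma+\frac{C_1\lambda}W\nabla\Psi(y),\qquad\mu=\lambda+\frac{\psi'(a_t)E_t\phi_2(\rho_t)}w\ge\lambda.$$
Suppose $a_t\le2$. In case (a), (9) gives $\mu/2-2\mu w\le\varepsilon_0$, which is false.

In case (b) we have $W\le1$, so (9) gives $\|\nabla_yF\|_*\le2\varepsilon_0\le\mu/500$. Put $\nu=C_1\lambda\|y\|/W$. By (4), $32\nu\ge\mu/2-\mu/500$. Thus $\nu\ge\mu/65$, and so $\|y\|\ge W/(65C_1)$. On the other hand,
$$\frac{\mu\|y\|}{500}\ge\langle\nabla_yF,y\rangle\ge\nu\|y\|-2\mu w,$$
which gives $\|y\|\le150w$. These two bounds contradict $W=\Lambda w$.

*Step 4: the rightmost leaf below an active vertex is active.* We use induction on the height. The claim is trivial for leaves. Let node $t$ be active, with slot $\sigma$, and put $\zeta=z_\sigma/W_\sigma$.

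No ancestor or descendant of $t$ has slot $\sigma$. So locally $F$ depends on $\zeta$ only through the term $E_t(|\zeta|-1)_+^2$ and through $\rho_t$, which appears in (6) and in leaf $t$.

Suppose $\rho_t\ge1/16$, and differentiate in $\zeta$ along the unit vector $(\zeta-v_t)/\rho_t$. There are four contributions, all nonnegative:

1. $\phi_0'(\rho_t)(G_{\rm right}-H_t-G_{\rm left})$, by (12);
2. $-E_t\phi_1'(\rho_t)$;
3. a nonnegative multiple of $-E_t\phi_2'(\rho_t)$;
4. a term of size at least $2E_t(|\zeta|-1)_+^2/\rho_t$.

If $\rho_t\le1/3$, the second is at least $E_t$. If $\rho_t\ge3$, the fourth is at least $2E_t/3$. If $1/3<\rho_t<3$, the left child is active, so leaf $t$ is active by induction. The multiple in the third contribution is then $1$, using Step 3 when $t$ is guarded, so that contribution is at least $E_t$.

Each case contradicts (11). So $\rho_t<1/16$, the right child is active, and the induction hypothesis applies to it.

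We have also shown that every active node has $\rho_t<1/16$ and an active right child. The root is active, and its right child is node $\bar t$. ∎

#### Progress of an algorithm

Put $B=\lfloor N/(64\theta^2)\rfloor$. Since $N\ge R^2/N\ge\theta^2\Lambda^2$, we have $B\ge N/(128\theta^2)$.

**Lemma B.7.** An algorithm that makes fewer than $2^JB$ calls to the functions $F_i\circ T$ outputs a point with $\rho_{\bar t}\le1/2$ with probability at most $0.1$.

**Proof.** Count the output as one more query. Split the queries into at most $2^J$ consecutive stages of $B$ queries each. Let $t_1<t_2<\cdots$ be the guarded nodes.

Consider a simulated oracle. During stage $s$, it answers with the function $F_i^{(s)}$ obtained by setting $\rho_t=\infty$ for all $t\ge t_s$. In this function every leaf $t>t_s$ has weight zero, because it lies in the right subtree of node $t-1$. So $F_i^{(s)}$ depends only on the vectors $v_t$ and the tuples with $t<t_s$, and on the single entry $h_{t_s,i}$.

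Call a query of stage $s$ *exceptional* if

- $\rho_t\le1/2$ for some $t\ge t_s$, or
- $\|y\|\le W$ and $a_{t_s}\ge1$.

Near any other query, $F_i=F_i^{(s)}$. So the real and simulated runs coincide unless the simulated run contains an exceptional query. We bound the probability of this in the simulated run.

A query of stage $s$ is independent of $v_t$ for $t\ge t_s$. The event $\rho_t\le1/2$ forces $v_t$ to have inner product at least $\sqrt3/2$ with a fixed unit vector. By the standard bound for spherical caps, this has probability at most $\exp(-3\Lambda/8)$.

The second condition requires $N\langle\bar h_{t_s},y/W\rangle\ge R/\theta$ after at most $B$ entries have been read. Lemma B.1(ii) gives $R_B(Y)\le R/(4\theta)$. So Lemma B.2, with deviation $R/(4\theta)$, bounds the probability by $2\exp(-\Lambda^2/32)$.

There are at most $n\varepsilon^{-2}$ queries and at most $2\varepsilon^{-2}$ nodes, so a union bound gives probability at most $0.1$. An output with $\rho_{\bar t}\le1/2$ is exceptional in every stage. ∎

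**Proof of Proposition B.3.** Replicate the functions $F_i\circ T/L_0$. On the good event this is a valid instance, by Lemma B.5. By Markov's inequality, a correct algorithm then finds, with probability at least $1/2$, a point whose gap for $F\circ T$ is at most $4L_0\varepsilon\le\varepsilon_0$. By Lemmas B.4 and B.6, it achieves $\rho_{\bar t}<1/16$ with overall probability at least $0.45$. Lemma B.7 now gives
$$Q(\varepsilon)\ge2^JB\ge\frac\Delta{2\Lambda\delta}\cdot\frac N{128\theta^2}\ge\frac{N\Delta}{\Lambda^2\theta^2\delta}.\qquad∎$$

### B.5 Proof of Theorem 2.5

We first specialize Proposition B.3. Case (a) with $w=1/\Lambda$ gives
$$Q\ge\frac{N\Delta}{27A^5\Lambda^7\varepsilon}\qquad\text{if }R_N(Y)\ge3A\Lambda^2\sqrt N\ \text{ and }\ 3A\Lambda^2\lambda\le\min(\gamma,\Delta).\tag{13}$$
Put $D=\max(1/\gamma,\beta(Y))$. Case (b) with $w=\Lambda\lambda D$ gives
$$Q\ge\frac{\Delta\min\big(R_N(Y),\,N/\beta(Y)\big)}{A^4\Lambda^{12}\varepsilon^2}\qquad\text{if }R_N(Y)\ge\Lambda^2\sqrt N\ \text{ and }\ \Lambda^2\lambda\le\min(1/D,\Delta).\tag{14}$$

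Below, $\lesssim$ and $\gtrsim$ hide powers of $\Lambda$ whose exponents do not depend on $c$. We choose $c$ larger than all of these exponents. By (2), the conditions involving $\Delta$ then hold whenever $A\lesssim1$.

By Auerbach's lemma, $\mathbb R^d$ has a basis $e_j$ with coordinate functionals $e_j^*$ such that $\|e_j\|=\|e_j^*\|_*=1$.

*First chart.* Let $M=\lceil4\Lambda^4\rceil$, $Y=\ell_\infty^M$, and $Tx=(M+k_0)(e_j^*(x))_{j\le M+k_0}$. The image of $\mathcal X$ contains the unit cube, and $A\lesssim1$. Since $R_M(Y)=M\le N$, Lemma B.1 gives $R_N(Y)\ge\sqrt{NM}/2\ge\Lambda^2\sqrt N$ and $\beta(Y)\lesssim1$. So (14) shows that
$$Q\gtrsim\sqrt N\Delta/\varepsilon^2\qquad\text{unless}\qquad\sqrt N\varepsilon\gtrsim1.\tag{15}$$

Suppose $R_N\le\Lambda^7\sqrt N$. The hypothesis $R_N/N\ge\Lambda^c\varepsilon$ gives $\sqrt N\varepsilon\le\Lambda^{7-c}$. So (15) yields $Q\gtrsim R_N\Delta/\varepsilon^2$. Each term of the maximum in (3) is at most $2R_N$, and the theorem follows in this case.

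*Second chart.* Now suppose $R_N>\Lambda^7\sqrt N$. Let $Px=\sum_{j\le k_0}e_j^*(x)e_j$, and let $Y=\ker P$ with the norm $\|\cdot\|$. Put
$$Tx=\Big(2(x-Px),\ 2\sqrt{k_0}\,(e_j^*(x))_{j\le k_0}\Big).$$
A point $(y,z)\in\mathbb B$ is the image of $y/2+\sum_jz_je_j/(2\sqrt{k_0})\in\mathcal X$. So this is a chart with $A=2(k_0+1)$, and $\beta(Y)\le\beta$.

The decomposition $x=(x-Px)+Px$ gives $R_N\le(k_0+1)R_N(Y)+k_0\sqrt N$. Therefore
$$R_N(Y)\ge\frac{R_N}{4\Lambda^2}\ge3A\Lambda^2\sqrt N,\qquad\gamma\gtrsim\Lambda^c\varepsilon.$$

Thus (13) applies and gives the first term of (3). The second term follows from (15), or from the first term when $\sqrt N\varepsilon\gtrsim1$. The third term follows from (14) unless $\beta\varepsilon\gtrsim1$. In that case $N/\beta\lesssim N\varepsilon$, and the first term suffices again. ∎

### B.6 Proofs of Corollaries 3.2 and 3.3

The upper bounds follow from Theorem 2.3, whose proof does not use finite dimension. For Corollary 3.3, note that type $p'$ implies $R_n\le T_{p'}n^{1/p'}$. Since $\varepsilon\le\Delta/n^2$, the value $N=n$ is admissible in Theorem 2.5.

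**Corollary 3.2.** If $R_n\le\Lambda^3\sqrt n$, use the second term of (3). Otherwise we use the following theorem of Mendelson and Vershynin (2003). Let $g_1,\dots,g_n$ have norm at most 1, with $\mathbb E\|\sum\xi_jg_j\|_*\ge n/s$. Then some index set $I$ with $|I|\ge n/(Cs^2)$ satisfies
$$\Big\|\sum_{j\in I}a_jg_j\Big\|_*\ge\frac1{Cs}\sum_{j\in I}|a_j|\quad\text{for all real }a_j.$$

By duality, the map $Tx=(Cs\langle g_j,x\rangle)_{j\in I}$ sends $\mathcal X$ onto a set containing the unit cube. Here $|I|\ge\Lambda^6/C$. Use $k_0$ coordinates for $Z$, and the rest for $Y$ with the $\ell_\infty$ norm. Then $A\le C\Lambda s$ and $\beta(Y)=O(\log n)$. Lemma B.1(ii) gives $R_n(Y)\ge n/(Cs)\ge\Lambda^2\sqrt n$. Since $s\le2\sqrt n$ and $\varepsilon\le\Delta/n^2$, the conditions of (14) hold for $c$ large. This gives the lower bound. ∎

**Corollary 3.3.** By the theorem of Maurey and Pisier (1976), there is a linear map $U$ from $\ell_p^n$ into the dual space with $\|a\|_p\le\|Ua\|_*\le2\|a\|_p$. Its adjoint sends $\mathcal X$ onto a set lying between the unit ball of $\ell_q^n$ and twice that ball, where $1/p+1/q=1$. So every chart of the $\ell_q^n$ ball gives a chart of $\mathcal X$ with twice the distortion. The lower bound of Section B.5 for that ball therefore carries over. For that ball, $R_n\ge n^{1/p}$ and $\beta=O(\log n)$, so the third term of (3) gives the claim. ∎
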